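\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\nabla}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Failure of Scaled Limited-Memory BFGS on a Class of Differentiable Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asl and Overton showed that scaled limited-memory BFGS (L-BFGS) with one update can converge to a non-optimal point of the nonsmooth convex function $a|x^{(1)}|+\sum_{i\ge2}x^{(i)}$. We show that with two or more updates no kink is needed. We replace $a|x^{(1)}|$ by a convex function $\phi$ of several variables whose gradient is H\"older continuous with exponent $\alpha>0$, keeping at least one linear variable. For every $m\ge2$ and $\alpha\le\alpha_m$, where $\alpha_m$ is explicit and increases from $\alpha_2=1/9$ to the limit $1/3$, we construct such a function and one starting point from which scaled L-BFGS with $m$ updates converges to a non-optimal point. The line search may be exact, or the standard Armijo-Wolfe bracketing search with Armijo parameter at most $3/4$. The limit $1/3$ is sharp: for $\alpha\ge1/3$ the method succeeds on the whole class, for every $m$, starting point and Armijo-Wolfe line search. Each $\alpha_m$ is sharp among functions $\phi$ whose gradient is also $\delta$-monotone, an angle condition that our examples satisfy. Unscaled L-BFGS, and scaled L-BFGS with one update, succeed on the whole class for every $\alpha>0$. The same sharp threshold $\alpha_m$ holds for convex functions with bounded level sets and $\delta$-monotone gradient.
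\end{abstract}

\section{Introduction}\label{sec:intro}

The limited-memory BFGS method is normally used with a scaling of its initial matrix, and this scaling is known to cause failure at a kink of a convex function. In this paper we ask whether the kink is necessary. We show that it is not, and we find the degree of smoothness at which failure stops on a natural class of functions.

For the full BFGS method with an Armijo-Wolfe line search, Powell \cite{Pow76} proved convergence to the minimal value on twice continuously differentiable convex functions with bounded level sets. Without convexity there are counterexamples \cite{Dai02,Mas04}, and recent ones of Diao \cite{Dia26} also cover the limited-memory method. On nonsmooth problems full BFGS usually works well \cite{LO13}. Xie \cite{Xie26} has proved its convergence for several classes of nonsmooth convex functions, and has also constructed a convex polyhedral function on which it converges to a non-optimal corner.

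L-BFGS-$m$ \cite{Noc80,LN89} stores only the latest $m$ steps $s_j$ and gradient differences $y_j$. At iteration $k$ it applies the corresponding BFGS updates to a matrix $\gamma_kI$, where
\begin{equation}\label{scale}
\gamma_k=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}\quad\text{(scaled)},\qquad\text{or}\qquad\gamma_k=1\quad\text{(unscaled)}.
\end{equation}
Both versions converge on smooth strongly convex functions \cite{LN89}. However, Asl and Overton \cite{AO21} showed that on
\begin{equation}\label{AOfun}
a|x^{(1)}|+\sum_{i=2}^n x^{(i)},
\end{equation}
which is unbounded below, scaled L-BFGS-1 with a standard bracketing line search converges to a point on the kink whenever $a\ge2\sqrt{n-1}$ and $x_0^{(1)}\ne0$. They have since lowered the threshold to $\sqrt{3(n-1)}$ and proved that unscaled L-BFGS-1 always succeeds on \eqref{AOfun} \cite{AO26}. Their experiments point to two other remedies: storing more updates \cite{AO21} and smoothing the function \cite{AO20}.

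We study the functions
\begin{equation}\label{fdef}
f(x)=\phi\big(x^{(1)},\ldots,x^{(\ell)}\big)+\sum_{i=\ell+1}^n x^{(i)},\qquad 1\le\ell<n,
\end{equation}
where $\phi$ is convex and its gradient is \emph{$\alpha$-H\"older} for some $0<\alpha\le1$:
\[
\|\grad\phi(u)-\grad\phi(u')\|\le L\|u-u'\|^\alpha\quad\text{for all }u,u'.
\]
These functions are continuously differentiable and unbounded below, and \eqref{AOfun} corresponds to the limiting case $\alpha=0$. Some of our results also assume that $\grad\phi$ is \emph{$\delta$-monotone} in the sense of \cite{Kov07}, meaning that for some $\delta>0$
\begin{equation}\label{delta}
(\grad\phi(u)-\grad\phi(u'))^T(u-u')\ge\delta\,\|\grad\phi(u)-\grad\phi(u')\|\,\|u-u'\|\quad\text{for all }u,u'.
\end{equation}
The model with both properties is $\phi(u)=a\|u\|^{1+\alpha}$. Define
\begin{equation}\label{alpham}
\theta_m=\max_{\nu\ge1}\big(\nu^{-1}-\nu^{-m}\big),\qquad \alpha_m=\frac{\theta_m}{2+\theta_m}.
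\end{equation}
Then $\alpha_1=0$. For $m\ge2$ the maximum is attained at $\nu=m^{1/(m-1)}$ and equals $(m-1)m^{-m/(m-1)}$. The exponents $\alpha_m$ increase strictly to $1/3$, with $\alpha_2=1/9$, $\alpha_5\approx0.211$ and $\alpha_{10}\approx0.258$.

In \S\ref{sec:method} we state the method and derive some basic inequalities. In \S\ref{sec:fail} we show that for $m\ge2$ and $\alpha\le\alpha_m$, scaled L-BFGS-$m$ can converge to a non-optimal point of a function \eqref{fdef} satisfying \eqref{delta}, using an exact line search or the bracketing search with Armijo parameter at most $3/4$. We know of no published example in which L-BFGS with Armijo-Wolfe steps converges to a non-stationary point of a differentiable convex function. In contrast to \cite{AO21}, this is a worst-case result: the function and the starting point are constructed together.

In \S\ref{sec:success} we show how far the example can be improved, by results that hold for every starting point and every Armijo-Wolfe line search. Under \eqref{delta}, the scaled method succeeds as soon as $\alpha>\alpha_m$ (\S\ref{subsec:alpham}). Without \eqref{delta}, it succeeds if $\alpha\ge1/3$ or $m=1$, and the unscaled method always succeeds (\S\ref{subsec:third}). So on the class \eqref{fdef} scaling is still the cause of failure, but now more memory can make matters worse. In \S\ref{subsec:bounded} we show that $\alpha_m$ is also the exact threshold for convex functions with bounded level sets and $\delta$-monotone gradient. Open questions are collected in \S\ref{sec:conclude}, and two technical proofs are deferred to the appendices.

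\section{The Limited-Memory BFGS Method}\label{sec:method}

For now let $f:\R^n\to\R$ be any differentiable convex function, and write $g_k=\grad f(x_k)$. Fix $0<c_1<c_2<1$. A steplength $t>0$ along a descent direction $d_k$ satisfies the Armijo and Wolfe conditions if, respectively,
\begin{align}
f(x_k+td_k)&\le f(x_k)+c_1t\,g_k^Td_k,\label{armijo}\\
\grad f(x_k+td_k)^Td_k&\ge c_2\,g_k^Td_k.\label{wolfe}
\end{align}
With $s_j=x_{j+1}-x_j$ and $y_j=g_{j+1}-g_j$, put
\[
\sigma_j=s_j^Ty_j,\qquad \Gamma_j=\frac{\sigma_j}{\|y_j\|^2},\qquad \Delta_j=-g_j^Ts_j,\qquad V_j=I-\frac{y_js_j^T}{\sigma_j}.
\]
Note that $V_jy_j=0$, and that $V_jw=w$ if $s_j^Tw=0$. Let $k'=\max(0,k-m)$ be the index of the oldest pair stored at iteration $k$.

\medskip
\noindent\textbf{Algorithm 1 (L-BFGS-$m$), with input $x_0$.} For $k=0,1,2,\ldots$:
\begin{enumerate}
\item Set $\gamma_k=\Gamma_{k-1}$ if scaling is used and $k\ge1$. Otherwise set $\gamma_k=1$.
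\item Starting from $\gamma_kI$, apply $H\mapsto V_j^THV_j+s_js_j^T/\sigma_j$ for $j=k',\ldots,k-1$ to obtain $H_k$.
\item Set $d_k=-H_kg_k$, find $t_k$ satisfying \eqref{armijo} and \eqref{wolfe}, and set $x_{k+1}=x_k+t_kd_k$.
\end{enumerate}

\noindent\textbf{Algorithm 2 (Bracketing line search \cite{LO13,AO21}).} Start with the bracket $(0,\infty)$ and $t=1$. If \eqref{armijo} fails, make $t$ the upper end of the bracket. If only \eqref{wolfe} fails, make $t$ the lower end. If both hold, return $t$. The next trial is the midpoint of the bracket if it is finite, and $2t$ otherwise.

\medskip
Algorithm 1 stops if $g_k=0$ or if no Armijo-Wolfe step exists. In the second case $f$ is unbounded below along $d_k$. As in \cite{AO21}, a run on \eqref{fdef} \emph{fails} if it never stops and $f(x_k)$ is bounded below. Otherwise it \emph{succeeds}.

For a given $k$ write $P_j=V_jV_{j+1}\cdots V_{k-1}$, with $P_k=I$. Then
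\begin{equation}\label{Hk}
H_k=\gamma_kP_{k'}^TP_{k'}+\sum_{j=k'}^{k-1}\frac{P_{j+1}^Ts_js_j^TP_{j+1}}{\sigma_j},
\end{equation}
and $H_k$ is positive definite when all $\sigma_j>0$. Setting $q_k=P_{k'}g_k$, we have
\begin{equation}\label{q}
g_k^TH_kg_k\ge\gamma_k\|q_k\|^2.
\end{equation}
For the function \eqref{fdef}, let $E$ be the span of the first $\ell$ coordinate vectors and $\Pi$ the orthogonal projection onto $E$. Every $y_j$ lies in $E$, so no $V_j$ changes the last component of a vector. Hence $\|q_k\|\ge1$ and
\begin{equation}\label{floor}
g_k^TH_kg_k\ge\gamma_k.
\end{equation}

Throughout, $C$ and $c$ denote positive constants that do not depend on the iteration number. We write $\lambda=1/\alpha-1$, so that
\begin{equation}\label{equiv}
\alpha\le\alpha_m\iff\lambda\theta_m\ge2.
\end{equation}
The following estimates are standard.

\begin{lemma}\label{basic}
Let $f$ be any convex function with $\alpha$-H\"older gradient. Every step of Algorithm 1 satisfies
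\begin{gather}
\sigma_k\ge(1-c_2)\Delta_k,\qquad \|y_k\|^{1+1/\alpha}\le C\Delta_k,\qquad \Gamma_k\ge c\|y_k\|^\lambda,\label{three}\\
(1-c_2)^2g_k^TH_kg_k\le y_k^TH_ky_k.\label{CS}
\end{gather}
If the run is infinite and $f(x_k)$ is bounded below, then $\Delta_k\to0$ and $y_k\to0$.
\end{lemma}

\begin{proof}
Condition \eqref{wolfe} says that $-y_k^TH_kg_k\ge(1-c_2)g_k^TH_kg_k$. This gives the first inequality in \eqref{three} and, by Cauchy-Schwarz, \eqref{CS}.

The function $f(x)-g_k^T(x-x_k)$ is minimized at $x_k$ and has gradient $y_k$ at $x_{k+1}$. Moving from $x_{k+1}$ a distance $\tau=(\|y_k\|/L)^{1/\alpha}$ along $-y_k$ gives
\[
f(x_k)\le f(x_{k+1})+\Delta_k-\tau\|y_k\|+\frac{L\tau^{1+\alpha}}{1+\alpha}
=f(x_{k+1})+\Delta_k-\frac{\alpha\,\tau\|y_k\|}{1+\alpha}.
\]
Since $f(x_{k+1})\le f(x_k)$, the second inequality in \eqref{three} follows. The first two imply the third. Finally, if $f(x_k)$ is bounded below, then \eqref{armijo} gives $\sum\Delta_k<\infty$.
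\end{proof}

\section{Failure of Scaled L-BFGS when $\alpha\le\alpha_m$}\label{sec:fail}

We first describe the mechanism informally. Suppose $f$ resembles a multiple of $\|\Pi x\|^{1+\alpha}$ plus a linear term, and $x_k\to0$ rapidly. Let $\rho_k=\|g_k-\grad f(0)\|$, so that $\Gamma_k$ is of order $\rho_k^\lambda$. Only the term $\gamma_kI$ can take the method out of the span of its stored steps, and it contributes about $\rho_{k-1}^\lambda$ to $g_k^TH_kg_k$. The oldest pair can contribute $\rho_{k-m}^\lambda\rho_k^2$. If the second quantity always dominates, the method in effect minimizes $f$ over an $m$-dimensional subspace. When $\log(1/\rho_k)$ grows like $\nu^k$, this requires $\lambda(\nu^{-1}-\nu^{-m})\ge2$, which explains \eqref{alpham}.

\subsection{A Sequence that Satisfies the L-BFGS Recurrences}

As in \cite{Dai02,Mas04}, we prescribe the iterates and gradients first and fit a function to them afterwards. In this section $n=m+1$ and $\ell=m$.

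\begin{lemma}\label{orbit}
Let $m\ge2$, $0<\alpha\le\alpha_m$ and $\eta>0$. There are numbers $a,r_k>0$, steplengths $t_k\in\{1,\frac12,\frac14,\ldots\}$, unit vectors $b_k\in E$, points $x_k\in\R^n$, and vectors $g_k,h\in\R^n$ with last component $1$, such that for all $k\ge0$:
\begin{enumerate}
\item[(i)] $x_{k+1}=x_k-t_kH_kg_k$, where $H_k$ is formed from these sequences as in Algorithm 1 with scaling;
\item[(ii)] $\sigma_k>0$ and $g_{k+1}^Ts_k=0$;
\item[(iii)] $r_{k+1}\le\eta r_k$, \ $\|x_k-r_kb_k\|\le\eta r_k$ \ and \ $\|g_k-h-ar_k^\alpha b_k\|\le\eta ar_k^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{appA}.
\end{proof}

\subsection{A Convex Function that Generates the Sequence}

By (iii), the vectors $(g_k-h)/a$ are nearly the gradients of $\|x\|^{1+\alpha}/(1+\alpha)$ at $x_k$. We remove the discrepancy by local corrections, a device also used for the DFP method in \cite{LWW26}.

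\begin{lemma}\label{fit}
Let $d\ge2$ and $0<\alpha<1$, and let $\eta>0$ be sufficiently small in terms of $d$ and $\alpha$. Suppose $\xi_k,w_k\in\R^d$, unit vectors $b_k\in\R^d$ and numbers $r_k>0$ satisfy
\[
r_{k+1}\le\eta r_k,\qquad\|\xi_k-r_kb_k\|\le\eta r_k,\qquad\|w_k-r_k^\alpha b_k\|\le\eta r_k^\alpha.
\]
Then there is a function $\psi:\R^d\to\R$ with $\grad\psi(\xi_k)=w_k$ for all $k$, $\grad\psi(0)=0$, and
\begin{equation}\label{close}
\Big|\psi(\xi)-\frac{\|\xi\|^{1+\alpha}}{1+\alpha}\Big|\le C\eta\|\xi\|^{1+\alpha},
\end{equation}
where $C$ depends only on $d$ and $\alpha$. It is $C^\infty$ away from $0$ and strongly convex on bounded sets, and its gradient is $\alpha$-H\"older and $\delta$-monotone.
\end{lemma}

\begin{proof}
Assume $\eta\le1/4$, and put $v_k=w_k-\|\xi_k\|^{\alpha-1}\xi_k$. The map $\xi\mapsto\|\xi\|^{\alpha-1}\xi$ is positively homogeneous of degree $\alpha$, fixes $b_k$, and is Lipschitz within distance $1/4$ of $b_k$. Hence $\|v_k\|\le C\eta r_k^\alpha$. Fix a $C^\infty$ function $\omega$ that equals $1$ near $0$ and vanishes outside the ball of radius $1/4$, and define
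\[
\psi(\xi)=\frac{\|\xi\|^{1+\alpha}}{1+\alpha}+\chi(\xi),\qquad
\chi(\xi)=\sum_{k\ge0}\omega\Big(\frac{\xi-\xi_k}{r_k}\Big)v_k^T(\xi-\xi_k).
\]
The $k$th term is supported in the shell $r_k/2\le\|\xi\|\le3r_k/2$, and these shells are disjoint. So $\grad\psi(\xi_k)=w_k$, the function $\chi$ is $C^\infty$ away from $0$, and
\[
\|\grad^i\chi(\xi)\|\le C\eta\|\xi\|^{1+\alpha-i}\qquad(i=0,1,2,\ \ \xi\ne0).
\]
This proves \eqref{close} and shows that $\psi$ is $C^1$ with $\grad\psi(0)=0$.

The Hessian of $\|\xi\|^{1+\alpha}/(1+\alpha)$ has eigenvalues $\alpha\|\xi\|^{\alpha-1}$ and $\|\xi\|^{\alpha-1}$. So for small $\eta$, the eigenvalues of $\grad^2\psi(\xi)$ lie between $\frac\alpha2\|\xi\|^{\alpha-1}$ and $2\|\xi\|^{\alpha-1}$. Consider a segment from $\xi$ to $\xi+s$ that avoids $0$. Let $y=\grad\psi(\xi+s)-\grad\psi(\xi)$ and $J=\int_0^1\|\xi+ts\|^{\alpha-1}dt$. Integration gives
\[
s^Ty\ge\tfrac\alpha2J\|s\|^2,\qquad\|y\|\le2J\|s\|.
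\]
There is a real $t_*$ with $\|\xi+ts\|\ge|t-t_*|\,\|s\|$ for all $t$, so $J\le\frac2\alpha\|s\|^{\alpha-1}$. Therefore $\|y\|\le\frac4\alpha\|s\|^\alpha$ and $s^Ty\ge\frac\alpha4\|s\|\|y\|$. If the segment lies within distance $R$ of $0$, then also $s^Ty\ge\frac\alpha2R^{\alpha-1}\|s\|^2$. Since $d\ge2$, these three inequalities extend by continuity to segments through $0$.
\end{proof}

We can now prove the failure result.

\begin{theorem}\label{main}
Let $m\ge2$, $0<\alpha\le\alpha_m$, $0<c_1\le3/4$ and $c_1<c_2<1$. There are a point $x_0\in\R^{m+1}$ and two convex functions on $\R^{m+1}$ with $\alpha$-H\"older gradient, namely
\begin{enumerate}
\item[(a)] a function $f$ of the form \eqref{fdef}, with $\ell=m$, that satisfies \eqref{delta}, and
\item[(b)] a function $F$ with bounded level sets and $\delta$-monotone gradient, strongly convex on bounded sets and $C^\infty$ away from $0$,
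\end{enumerate}
for which the following holds. On either function, scaled L-BFGS-$m$ started at $x_0$, using Algorithm 2 or an exact line search, takes Armijo-Wolfe steps and converges to $0$, where the gradient has norm at least $1$.
\end{theorem}

\begin{proof}
Take the sequences of Lemma \ref{orbit} with $\eta$ small, and let $w_k=(g_k-h)/a\in E$. Apply Lemma \ref{fit} in $E$ with $\xi_k=\Pi x_k$ to obtain $\psi$, and in $\R^{m+1}$ with $\xi_k=x_k$ to obtain $\Psi$. Define
\[
f(x)=a\psi(\Pi x)+h^Tx,\qquad F(x)=a\Psi(x)+h^Tx.
\]
The last component of $h$ is $1$, so $f$ has the form \eqref{fdef}. By \eqref{close}, $F$ has bounded level sets. The remaining properties in (a) and (b) come from Lemma \ref{fit}. Both functions have gradient $g_k$ at $x_k$ and gradient $h$ at $0$, and $x_k\to0$. It remains to show that each line search returns $t_k$. We do this for $f$; the argument for $F$ is identical.

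Since $\sigma_k>0$ and $y_k\in E$, we have $\Pi s_k\ne0$, so $f$ is strictly convex along $s_k$. Since $g_{k+1}^Ts_k=0$, the step $t_k$ is the unique exact step and satisfies \eqref{wolfe}.

Let $o(1)$ denote a quantity that tends to zero with $\eta$, uniformly in $k$. By Lemma \ref{orbit}, $s_k=-r_k(b_k+o(1))$, and hence
\[
h^Ts_k=(h-g_{k+1})^Ts_k=o(1)\,ar_k^{1+\alpha},\qquad \Delta_k=(1+o(1))\,ar_k^{1+\alpha}.
\]
Using \eqref{close} we obtain
\[
\frac{f(x_k)-f(x_k+s_k)}{\Delta_k}=\frac1{1+\alpha}+o(1),\qquad
\frac{f(x_k)-f(x_k+2s_k)}{2\Delta_k}=o(1).
\]
Now $0<c_1\le3/4<1/(1+\alpha)$. So for small $\eta$, condition \eqref{armijo} holds at $t_k$ and fails at $2t_k$. By convexity it fails at all larger steps too. As $t_k\in\{1,\frac12,\frac14,\ldots\}$, Algorithm 2 halves the unit step until it reaches $t_k$, and returns it.
\end{proof}

Because the steps are exact, they also satisfy the strong Wolfe condition for every $c_2$.

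\section{Sharpness of the Exponents}\label{sec:success}

The success and convergence statements in this section hold for every starting point, all $0<c_1<c_2<1$, and every choice of Armijo-Wolfe steps.

\subsection{Success when $\alpha>\alpha_m$ and the Gradient is $\delta$-Monotone}\label{subsec:alpham}

\begin{theorem}\label{upper}
Let $m\ge1$, and let $f$ be given by \eqref{fdef}, where $\grad\phi$ is $\delta$-monotone and $\alpha$-H\"older with $\alpha>\alpha_m$. Then scaled L-BFGS-$m$ succeeds.
\end{theorem}

\begin{proof}
Suppose a run fails. By \eqref{delta}, $\|\Pi s_j\|\|y_j\|\le\sigma_j/\delta$. So for $w\in E$,
\[
V_jw\in E,\qquad\|V_jw\|\le(1+1/\delta)\|w\|,\qquad(s_j^Tw)^2/\sigma_j\le\Gamma_j\|w\|^2/\delta^2.
\]
Use these bounds in \eqref{Hk} to estimate $y_k^TH_ky_k$. Together with \eqref{floor} and \eqref{CS}, they give, for $k\ge m$,
\begin{equation}\label{key}
\Gamma_{k-1}\le C\,y_k^TH_ky_k\le C\|y_k\|^2\max_{k-m\le j\le k-1}\Gamma_j.
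\end{equation}
By Lemma \ref{basic}, $y_k\to0$. For $m=1$ this contradicts \eqref{key}. For $m\ge2$ it shows that eventually each $\Gamma_j$ is at most half the largest of its $m-1$ predecessors, so $\Gamma_j\to0$.

The sequence $\Gamma_j$ need not be monotone, so we pass to $M_k=\max_{j\ge k}\Gamma_j$. Given $k\ge m$, choose $i\ge k-1$ with $\Gamma_i=M_{k-1}$. By \eqref{three}, and by \eqref{key} at the index $i+1$,
\[
M_k\ge\Gamma_{i+1}\ge c\|y_{i+1}\|^\lambda\ge c\Big(\frac{M_{k-1}}{M_{k-m}}\Big)^{\lambda/2}.
\]
Thus $\beta_k=-\log M_k$ is nondecreasing, tends to infinity, and satisfies
\[
\beta_k\le\frac\lambda2(\beta_{k-1}-\beta_{k-m})+C.
\]
It follows that $\nu=\limsup\beta_k/\beta_{k-1}$ lies in $[1,\infty)$, and $\liminf\beta_{k-m}/\beta_{k-1}\ge\nu^{1-m}$. Dividing by $\beta_{k-1}$ gives $\nu\le\frac\lambda2(1-\nu^{1-m})$. Hence
\[
2\le\lambda(\nu^{-1}-\nu^{-m})\le\lambda\theta_m,
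\]
which by \eqref{equiv} contradicts $\alpha>\alpha_m$.
\end{proof}

\subsection{Success for General Convex $\phi$}\label{subsec:third}

Without \eqref{delta} the matrices $V_j$ can be large on $E$, and the proof of \eqref{key} breaks down. We use instead a version of Powell's determinant argument \cite{Pow76} that accounts for discarded pairs and for changes in $\gamma_k$. A related product estimate for full BFGS is \cite[Theorem 2]{Xie26}.

\begin{lemma}\label{det}
If Algorithm 1 completes $N$ steps, then for every $\tau>0$,
\[
\prod_{k=0}^{N-1}\frac{\Delta_k^2}{\sigma_k\,g_k^TH_kg_k}\Big(1+\frac{\gamma_k}\tau\Big)\Big(1+\frac\tau{\Gamma_k}\Big)\ge1.
\]
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{appB}.
\end{proof}

\begin{theorem}\label{general}
Let $m\ge1$, and let $f$ be given by \eqref{fdef}, where $\phi$ is any convex function with $\alpha$-H\"older gradient, $0<\alpha\le1$. Then L-BFGS-$m$ succeeds in each of the following cases:
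\begin{enumerate}
\item[(a)] scaling is not used;
\item[(b)] scaling is used and $\alpha\ge1/3$;
\item[(c)] scaling is used, and $m=1$ or $\ell=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose a run fails, so that $\Delta_k\to0$ and $y_k\to0$. Lemma \ref{det} and \eqref{floor} give, for all $N$ and $\tau$,
\begin{equation}\label{prod}
\prod_{k<N}\frac{\Delta_k^2}{\tau\sigma_k}\Big(1+\frac\tau{\gamma_k}\Big)\Big(1+\frac\tau{\Gamma_k}\Big)\ge1.
\end{equation}

(a) Take $\tau=1$. By \eqref{three}, the $k$th factor is at most $C(\Delta_k+\|y_k\|^2)$. This tends to zero, contradicting \eqref{prod}.

(b) Since $\gamma_0=1$ and $\gamma_k=\Gamma_{k-1}$, inequality \eqref{prod} implies
\[
\prod_{k<N}\frac{\Delta_k^2}{\tau\sigma_k}\Big(1+\frac\tau{\Gamma_k}\Big)^2\ge\frac1{1+\tau}.
\]
By \eqref{three}, the $k$th factor is at most
\[
\frac{2\Delta_k^2}{\tau\sigma_k}+\frac{2\tau\Delta_k^2\|y_k\|^4}{\sigma_k^3}
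\le C\Big(\frac{\Delta_k}\tau+\tau\|y_k\|^{3-1/\alpha}\Big),
\]
with $C$ independent of $\tau$. As $\alpha\ge1/3$, the numbers $\|y_k\|^{3-1/\alpha}$ are bounded. The run does not depend on $\tau$, so we can fix $\tau$ small enough that the factors are eventually below $1/2$. The product then tends to zero, a contradiction.

(c) Let $K=1/(1-c_2)$. If $\ell=1$, then $y_k$ is a multiple of $y_{k-1}$. Since $H_ky_{k-1}=s_{k-1}$, we get $y_k^TH_ky_k=\gamma_k\|y_k\|^2$. Now \eqref{floor} and \eqref{CS} give $\|y_k\|\ge1/K$, contradicting $y_k\to0$.

For $m=1$ we argue in the manner of Shanno \cite{Sha78}, who ruled out convergence of a memoryless method to a non-stationary point of a smooth function. Put $z_k=s_k/\sigma_k$. Then $|z_{k-1}^Tg_k|=|1-\Delta_{k-1}/\sigma_{k-1}|\le K$, and
\[
H_kg_k/\gamma_k=q_k-(y_{k-1}^Tq_k)z_{k-1}+\|y_{k-1}\|^2(z_{k-1}^Tg_k)z_{k-1}.
\]
By \eqref{three}, \eqref{q} and $\|q_k\|\ge1$,
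\[
\|z_k\|\le K\frac{\|H_kg_k\|}{g_k^TH_kg_k}\le K+K\big(\|y_{k-1}\|+K\|y_{k-1}\|^2\big)\|z_{k-1}\|.
\]
Since $y_k\to0$, the sequence $z_k$ is bounded. This contradicts $z_k^Ty_k=1$.
\end{proof}

By (c), the obvious differentiable variant $a|x^{(1)}|^{1+\alpha}+\sum_{i\ge2}x^{(i)}$ of \eqref{AOfun} never causes failure. Combining Theorems \ref{main}, \ref{upper} and \ref{general} gives the following.

\begin{corollary}\label{sharp}
Let $c_1\le3/4$, and consider the functions \eqref{fdef}, in all dimensions, with H\"older exponent $\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] Scaled L-BFGS-$m$ has a failing run for some $m$ if and only if $\alpha<1/3$.
\item[(b)] For a given $m$, it has a failing run on a function satisfying \eqref{delta} if and only if $\alpha\le\alpha_m$.
\item[(c)] For $m\ge2$ and $\alpha=\alpha_m$ there is a function on which scaled L-BFGS-$m$ has a failing run, while every scaled run with $1,\ldots,m-1$ updates, and every unscaled run, succeeds.
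\end{enumerate}
\end{corollary}

\begin{proof}
Use the three theorems and the fact that $\alpha_m$ increases strictly to $1/3$. For (c), take the function $f$ of Theorem \ref{main}.
\end{proof}

\subsection{Functions with Bounded Level Sets}\label{subsec:bounded}

\begin{theorem}\label{bounded}
Let $F:\R^n\to\R$ be convex with bounded level sets, and let $\grad F$ be $\alpha$-H\"older and $\delta$-monotone. Suppose that scaling is not used, or that $\alpha>\alpha_m$. Then L-BFGS-$m$ either stops at a minimizer or gives $F(x_k)\to\min F$.
\end{theorem}

\begin{proof}
Otherwise the run is infinite and $\lim F(x_k)>\min F$. For a minimizer $x_*$ we have $F(x_k)-F(x_*)\le\|g_k\|\|x_k-x_*\|$. The iterates are bounded, so $\|g_k\|$ is bounded away from zero.

We have $V_jg_{j+1}=V_jg_j=g_j+(\Delta_j/\sigma_j)y_j$. Hence, for $k'\le j<k$,
\[
P_jg_k-g_j=V_j\big(P_{j+1}g_k-g_{j+1}\big)+(\Delta_j/\sigma_j)y_j.
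\]
Here $\|V_j\|\le1+1/\delta$, the ratio $\Delta_j/\sigma_j$ is bounded, and $y_j\to0$ by Lemma \ref{basic}. Starting from $P_kg_k-g_k=0$ and applying the identity $m$ times, we get $q_k-g_{k'}\to0$. By \eqref{q}, it follows that $g_k^TH_kg_k\ge c\gamma_k$ for large $k$, and hence for all $k$ after decreasing $c$.

This is \eqref{floor} up to a constant. The proofs of Theorem \ref{upper}, with $E=\R^n$, and of Theorem \ref{general}(a) now apply with only their constants changed, and each yields a contradiction.
\end{proof}

Theorem \ref{main}(b) shows that, for $m\ge2$ and $c_1\le3/4$, the condition $\alpha>\alpha_m$ on the scaled method cannot be weakened.

\section{Concluding Remarks}\label{sec:conclude}

Failure caused by scaling, found in \cite{AO21} at a kink, also occurs on continuously differentiable convex functions once two updates are stored. On the class \eqref{fdef}, it is possible for some memory size exactly when $\alpha<1/3$. Under $\delta$-monotonicity, it is possible for memory $m$ exactly when $\alpha\le\alpha_m$.

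Two questions remain. First, for a fixed $m\ge2$ and $\alpha_m<\alpha<1/3$, we do not know whether failure can occur when \eqref{delta} is dropped. Second, our example uses exact arithmetic and one specially chosen starting point, whereas the failure in \cite{AO21} occurs from almost every starting point. We do not know whether scaled L-BFGS can converge to a non-optimal point of a differentiable convex function from a set of starting points of positive measure.

\appendix
\section{Proof of Lemma \ref{orbit}}\label{appA}

Let $\nu=m^{1/(m-1)}>1$, so that $\nu^{-1}-\nu^{-m}=\theta_m$. Recall that $\lambda\theta_m\ge2$, and in particular $\lambda>2$. Let $\eps>0$ be small. In this appendix $o(1)$ denotes a quantity that tends to zero with $\eps$, uniformly in $k$. We will choose numbers
\[
\rho_k\in[R_k,2R_k],\qquad R_k=\eps^{\nu^k-\nu^m}.
\]
For any such choice,
\begin{equation}\label{rho}
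\sum_{k\ge0}\frac{\rho_{k+1}}{\rho_k}\le2\sum_{k\ge0}\eps^{(\nu-1)\nu^k}=o(1),\qquad
\frac1{\rho_k}=o(1)\ \ (k<m),\qquad\rho_m\le2.
\end{equation}
Define $G_k=(\rho_k/\rho_0)^\lambda$, $r_k=\rho_kG_k$ and $a=\rho_0^{1-\alpha}$. Then $ar_k^\alpha=\rho_k$ and $r_{k+1}/r_k=o(1)$.

The matrix $H_k$ depends only on gradients and steps. We therefore construct $g_k$ and $s_k=-t_kH_kg_k$ first, and define $x_k$ at the end. We will maintain the relations
\begin{equation}\label{orth}
g_i^Ts_j=0\quad\text{and}\quad s_i^Ty_j=0\qquad\text{whenever }0<i-j<m.
\end{equation}
As $m\ge2$, these include $g_{j+1}^Ts_j=0$. By induction, $\sigma_j=t_jg_j^TH_jg_j>0$ and every $H_k$ is positive definite, which gives (ii).

\paragraph{Step 1: the first $m$ iterations.}
These are conjugate gradient steps, as for L-BFGS on a quadratic \cite{Noc80}. Set $\rho_0=R_0$ and $t_0=1$. For $k=1,\ldots,m-1$ choose $\rho_k$ so that
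\[
t_k=\frac{G_k(\rho_{k-1}^2+\rho_k^2)}{G_{k-1}\rho_{k-1}^2}
\]
is an integer power of $2$. This is possible because the expression is continuous in $\rho_k$ and more than doubles over $[R_k,2R_k]$.

Take an orthogonal matrix of order $m+1$ whose last row is
\[
\Big(\rho_0^{-1},\ \ldots,\ \rho_{m-1}^{-1},\ \big(1-\textstyle\sum_{j<m}\rho_j^{-2}\big)^{1/2}\Big),
\]
and divide each column by its last entry. This gives mutually orthogonal vectors $g_0,\ldots,g_{m-1},h_m$ with last component $1$, where $\|g_k\|=\rho_k$ and $\|h_m\|=1+o(1)$. We claim that
\begin{equation}\label{first}
s_k=-G_k\rho_k^2\sum_{j\le k}\frac{g_j}{\rho_j^2}\qquad(k<m).
\end{equation}
This holds for $k=0$. Suppose it holds for the indices below $k$. Then $g_k$ is orthogonal to $s_0,\ldots,s_{k-1}$ and to $y_0,\ldots,y_{k-2}$, and $\sigma_{k-1}=G_{k-1}\rho_{k-1}^2$. So \eqref{Hk} gives
\[
H_kg_k=\gamma_kV_{k-1}^Tg_k=\gamma_k\Big(g_k-\rho_k^2\frac{s_{k-1}}{\sigma_{k-1}}\Big)=\gamma_k\rho_k^2\sum_{j\le k}\frac{g_j}{\rho_j^2}.
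\]
Also $\gamma_k=\sigma_{k-1}/(\rho_{k-1}^2+\rho_k^2)$, so $t_k\gamma_k=G_k$. This proves \eqref{first}. It follows that \eqref{orth} holds for $i<m$, and that $h_m$ is orthogonal to $s_0,\ldots,s_{m-1}$.

\paragraph{Step 2: the later iterations.}
Let $k\ge m$, so that $k'=k-m\le k-2$. Assume that $g_i$ and $s_i$ are defined and satisfy \eqref{orth} for $i<k$. Assume also that $h_k$ has last component $1$ and is orthogonal to $s_{k'},\ldots,s_{k-1}$.

The quantities $y_{k'}\in E$ and $\Gamma_{k'}$ are already known. Choose $\rho_k$ so that $t_k=G_k/\Gamma_{k'}$ is an integer power of $2$, and set
\[
A_k=\frac{\rho_k}{\|y_{k'}\|},\qquad\zeta_k=A_ky_{k'},\qquad g_k=h_k+\zeta_k.
\]
For $k'<j<k$, both $h_k$ and $y_{k'}$ are orthogonal to $s_j$. So $g_k^Ts_j=0$, which is the first half of \eqref{orth} for $i=k$. Also $s_{k'}^Tg_k=A_k\sigma_{k'}$. Hence $P_jg_k=g_k$ for $j>k'$, and $P_{k'}g_k=h_k$. By \eqref{Hk}, for every vector $w$,
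\[
w^TH_kg_k=\gamma_kh_k^TP_{k'}w+A_ks_{k'}^TP_{k'+1}w.
\]
By \eqref{orth}, $P_{j+1}y_j=y_j$ and $P_jy_j=0$ for $k'\le j<k$. Moreover, each stored $V_j$ fixes $h_k$. Taking $w=y_j$, $\zeta_k$ and $h_k$ in turn, we find that $s_k=-t_kH_kg_k$ satisfies
\begin{equation}\label{inner}
y_j^Ts_k=0\ \ (k'<j<k),\qquad
\zeta_k^Ts_k=-t_k\rho_k^2\Gamma_{k'}=-\rho_kr_k,\qquad
h_k^Ts_k=-t_k\gamma_k\|h_k\|^2.
\end{equation}
The first of these completes \eqref{orth} for $i=k$. Now put
\begin{equation}\label{mu}
\mu_k=\frac{\Gamma_{k-1}\|h_k\|^2}{\Gamma_{k-m}\,\rho_k^2},\qquad h_{k+1}=h_k-\mu_k\zeta_k.
\end{equation}
Then $h_{k+1}$ has last component $1$. It is orthogonal to $s_k$ by \eqref{inner}, and to $s_j$ for $k'<j<k$ because $h_k$ and $\zeta_k$ are. This completes the induction.

\paragraph{Step 3: the directions of the steps.}
For $k<m$ put $h_k=h_m$, $\mu_k=0$ and $\zeta_k=g_k-h_m$. Then for every $k\ge0$ we have $\zeta_k\in E$, $\|\zeta_k\|=(1+o(1))\rho_k$, $\mu_k\ge0$ and
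\begin{equation}\label{yk}
y_k=\zeta_{k+1}-(1+\mu_k)\zeta_k,\qquad\sigma_k=-g_k^Ts_k=(1+\mu_k)\rho_kr_k.
\end{equation}
Let $b_k=\zeta_k/\|\zeta_k\|$. By construction $b_{k+m}=y_k/\|y_k\|$, so \eqref{yk} gives
\[
\|b_{k+m}+b_k\|\le2\|\zeta_{k+1}\|/\|\zeta_k\|.
\]
By \eqref{rho}, the sum of these errors over all $k$ is $o(1)$. For $k<m$ we have $b_k=g_k/\rho_k+o(1)$, and the vectors $g_k/\rho_k$ are orthonormal. Consequently any $m$ consecutive vectors $b_k,\ldots,b_{k+m-1}$ form a basis of $E$ with Gram matrix $I+o(1)$.

For $k\ge m$, \eqref{inner} says that $b_k^Ts_k=-r_k$ and that $b_i^Ts_k=0$ for $k<i<k+m$. Therefore
\begin{equation}\label{sk}
\Pi s_k=-r_k(b_k+o(1)).
\end{equation}
For $k<m$ the same conclusion follows from \eqref{first} and \eqref{rho}. No upper bound on $\mu_k$ has been used so far.

\paragraph{Step 4: the vectors $h_k$ barely move.}
By \eqref{yk}, $\|y_k\|=(1+o(1))(1+\mu_k)\rho_k$, and so
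\begin{equation}\label{Gam}
\Gamma_k=(1+o(1))\frac{G_k}{1+\mu_k}.
\end{equation}
For $k\ge m$, the hypothesis $\lambda\theta_m\ge2$ gives
\[
\frac{G_{k-1}}{G_{k-m}\,\rho_k^2}\le2^\lambda\eps^{(\lambda\theta_m-2)\nu^k+2\nu^m}\le2^\lambda\eps^2.
\]
Hence, by \eqref{mu} and \eqref{Gam}, for small $\eps$,
\[
\mu_k\le2^{\lambda+1}(1+\mu_{k-m})\|h_k\|^2\eps^2.
\]
Suppose $\mu_j\le\eps$ for all $j<k$. Then $\|h_k\|\le\|h_m\|+\eps\sum_{j\ge m}\rho_j\le2$ by \eqref{rho}, so $\mu_k\le2^{\lambda+4}\eps^2\le\eps$. The smallness required of $\eps$ does not depend on $k$. By induction, $\mu_k\le\eps$ for all $k$.

It follows that $h_k$ converges to a vector $h$ with last component $1$, and that $\|h_k-h\|\le\eps\sum_{j\ge k}\rho_j=o(1)\rho_k$. Thus
\[
g_k-h=\zeta_k+(h_k-h)=ar_k^\alpha(b_k+o(1)).
\]
We also have $\|h_k\|=1+o(1)$, and so $\Pi h_k=o(1)$. Since $h_{k+1}^Ts_k=0$, the last component of $s_k$ is $-(\Pi h_{k+1})^T\Pi s_k=o(1)r_k$. With \eqref{sk}, this gives $s_k=-r_k(b_k+o(1))$. We may therefore define
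\[
x_k=-\sum_{j\ge k}s_j=r_k(b_k+o(1)).
\]
This proves (i), and (iii) for small $\eps$. Finally, $t_0=1$, and for $k\ge1$ the definitions of $t_k$, with \eqref{rho} and \eqref{Gam}, give $t_k=o(1)$. So for small $\eps$, every $t_k$ is a power of $2$ not exceeding $1$. \qed

\section{Proof of Lemma \ref{det}}\label{appB}

For positive definite $B$, let
\[
U_j(B)=B-\frac{Bs_js_j^TB}{s_j^TBs_j}+\frac{y_jy_j^T}{\sigma_j}.
\]
We use two standard identities \cite[Ch.~6]{NW06}:
\[
U_j(B)^{-1}=V_j^TB^{-1}V_j+\frac{s_js_j^T}{\sigma_j},\qquad
\det U_j(B)=\frac{\sigma_j}{s_j^TBs_j}\det B.
\]
They show that if $B\preceq B'$, then
\begin{equation}\label{mono}
U_j(B)\preceq U_j(B')\qquad\text{and}\qquad\frac{\det U_j(B')}{\det U_j(B)}\le\frac{\det B'}{\det B}.
\end{equation}

For $i\le k$ let $B_{i,k}=U_{k-1}\circ\cdots\circ U_i(\tau^{-1}I)$, with $B_{k,k}=\tau^{-1}I$, and put $\kappa_i=1+\tau/\Gamma_i$. Fix $i<k$. The matrix $B'=\tau^{-1}I+y_iy_i^T/\sigma_i$ dominates both $\tau^{-1}I$ and $U_i(\tau^{-1}I)$, and $\det B'=\kappa_i\tau^{-n}$. Applying \eqref{mono} for $j=i+1,\ldots,k-1$ gives
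\begin{equation}\label{drop}
\det B_{i,k}\le\det\big(U_{k-1}\circ\cdots\circ U_{i+1}(B')\big)\le\kappa_i\det B_{i+1,k}.
\end{equation}
Define $D_k=\det B_{k',k}\prod_{i<k'}\kappa_i$. Then $D_0=\tau^{-n}$. By \eqref{drop}, $D_N\le\tau^{-n}\prod_{i<N}\kappa_i$ and
\[
\frac{\sigma_k}{s_k^TB_{k',k}s_k}D_k=\det B_{k',k+1}\prod_{i<k'}\kappa_i\le D_{k+1}.
\]
Multiplying over $k<N$, we obtain
\begin{equation}\label{tele}
\prod_{k<N}\frac{\kappa_k\,s_k^TB_{k',k}s_k}{\sigma_k}\ge1.
\end{equation}
The matrix $B_{k',k}^{-1}$ is given by \eqref{Hk} with $\tau$ in place of $\gamma_k$. So $H_k\preceq(1+\gamma_k/\tau)B_{k',k}^{-1}$, and therefore
\[
s_k^TB_{k',k}s_k\le\Big(1+\frac{\gamma_k}\tau\Big)s_k^TH_k^{-1}s_k=\Big(1+\frac{\gamma_k}\tau\Big)\frac{\Delta_k^2}{g_k^TH_kg_k}.
\]
Substituting this into \eqref{tele} proves the lemma. \qed

\begin{thebibliography}{LWW+26}

\bibitem[AO20]{AO20}
A.~Asl and M.~L. Overton. Behavior of limited memory BFGS when applied to nonsmooth functions and their Nesterov smoothings. arXiv:2006.11336, 2020.

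\bibitem[AO21]{AO21}
A.~Asl and M.~L. Overton. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. \emph{IMA J. Numer. Anal.}, 41(1):1--27, 2021. arXiv:1810.00292.

\bibitem[AO26]{AO26}
A.~Asl and M.~L. Overton. Memoryless BFGS on a nonsmooth convex function: two new results. arXiv:2611.10284, 2026.

\bibitem[Dai02]{Dai02}
Y.-H. Dai. Convergence properties of the BFGS algorithm. \emph{SIAM J. Optim.}, 13(3):693--701, 2002.

\bibitem[Dia26]{Dia26}
R.~Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

\bibitem[Kov07]{Kov07}
L.~V. Kovalev. Quasiconformal geometry of monotone mappings. \emph{J. London Math. Soc.}, 75(2):391--408, 2007.

\bibitem[LN89]{LN89}
D.~C. Liu and J.~Nocedal. On the limited memory BFGS method for large scale optimization. \emph{Math. Program.}, 45:503--528, 1989.

\bibitem[LO13]{LO13}
A.~S. Lewis and M.~L. Overton. Nonsmooth optimization via quasi-Newton methods. \emph{Math. Program.}, 141:135--163, 2013.

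\bibitem[LWW+26]{LWW26}
B.~Liu, Z.~Wang, Z.~Wen, L.~Zhang and Y.~Yuan. On the nonconvergence of the DFP method. arXiv:2608.21708, 2026.

\bibitem[Mas04]{Mas04}
W.~F. Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. \emph{Math. Program.}, 99:49--61, 2004.

\bibitem[Noc80]{Noc80}
J.~Nocedal. Updating quasi-Newton matrices with limited storage. \emph{Math. Comp.}, 35:773--782, 1980.

\bibitem[NW06]{NW06}
J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem[Pow76]{Pow76}
M.~J.~D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In \emph{Nonlinear Programming}, SIAM-AMS Proc., Vol.~IX, pages 53--72, 1976.

\bibitem[Sha78]{Sha78}
D.~F. Shanno. On the convergence of a new conjugate gradient algorithm. \emph{SIAM J. Numer. Anal.}, 15(6):1247--1257, 1978.

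\bibitem[Xie26]{Xie26}
Y.~Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.

\end{thebibliography}
\end{document}
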